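# One Redundant Sensor Reveals the Hidden Dimension and the Distortions of Smoothed High-Dimensional Post Nonlinear Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $D$ hidden sources that are mixed linearly and recorded by $N$ sensors with unknown monotone distortions, where $D$ is large and $D<N=O(D)$. The mixing matrix is arbitrary, up to a Gaussian perturbation of inverse polynomial relative size. The sources may be dependent and singular. We assume quantitative versions of four conditions: their law has dimension above two, it spans the space, two samples are nearly orthogonal, and the unperturbed mixtures have no gaps. We prove that every approximate additive relation among the mixtures is then close to a linear one, with only a polynomial loss. As a consequence, a polynomial-time spectral algorithm finds $D$ exactly from $T\ge\mathrm{poly}(D)$ independent samples. It also removes the distortions, outside small tails, with error $\mathrm{poly}(D)\sqrt{\log T/T}$. For isotropic log-concave sources the error is $\mathrm{poly}(D)\log T/T$. Independent self-similar sources under Gaussian mixing are covered as well.

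## 1 Introduction

Blind source separation asks for hidden signals when only their mixtures are recorded. In the post nonlinear (PNL) model every sensor also applies an unknown distortion [2, 3]. Szabó, Póczos, Szirtes and Lőrincz [1] extended this model to Independent Subspace Analysis (ISA). They proved a separability theorem for analytic distortions and smooth, somewhere locally constant densities. Their algorithm gaussianizes each channel, on the grounds that a mixture of many independent sources is nearly Gaussian.

Their experiments went well beyond that theorem. The method recovered fractal sources, its error fell as a power of the sample size, and with redundant sensors the spectrum of the gaussianized data showed the hidden dimension. Gaussianization is biased, however, and for dependent sources or sparse mixing the mixtures can be far from Gaussian. Can the dimension and the distortions still be found efficiently and consistently?

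In another language this is the nonmetric factor analysis of Kruskal and Shepard [4]. The closest result is due to Lyu and Fu [5], following work on simplex-valued sources [6]. They show that redundancy can replace independence. Their theorem takes $D$ as known, and needs twice differentiable distortions and $\tilde D$ locally free source coordinates with $\tilde D(\tilde D+1)/2\ge N$. Their sample bound concerns a global optimum of a nonconvex criterion. On the other hand, they allow small $D$ and any generic matrix, which we do not.

Principal components linearize random mixtures when both $D$ and $N/D$ grow [7]. The dimension of ordinal data has been approached by topological and combinatorial methods [8, 9], and the gaussianized spectrum has been analyzed for Gaussian latent vectors [10]. We know of no earlier polynomial-time guarantee for the exact dimension, or for consistent linearization, that covers comparably general dependent or singular sources.

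We give such a guarantee for smoothed mixing in high dimension, under the source conditions of Section 2. One redundant sensor is enough. The estimator is a binned form of the smallest additive principal components of Donnell, Buja and Stuetzle [11]. The new ingredient is a proof that it has an inverse polynomial spectral gap.

The proof keeps the idea that high-dimensional projections look Gaussian [1, 14], but applies it only to the small perturbation, and expands it to high order. It also uses the energy method of fractal projection theory [12, 13] and decoupling for random polynomials [15, 16].

Section 2 defines the model. Section 3 proves the rigidity theorem and derives the ambiguities. Section 4 presents the algorithm, and Section 5 verifies the assumptions for several classes of sources. Section 6 concludes.

## 2 The Redundant PNL Model

The observations are
$$x=f(y),\qquad y=As\in\mathbb R^N,\qquad s\in\mathbb R^D .$$
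Let $\mu$ be the law of $s$, and let $s'$ be an independent copy. Fix an integer $K\ge2$. The constant $p$ below depends only on $K$ and is supplied by Theorem 1. We assume the following.

1. **Sensors.** We have $D<N\le KD$, and $f$ acts coordinate-wise by strictly monotone functions.
2. **Mixing.** We have $A=B+G$, where $B$ is any fixed matrix with $\|B\|\le D^K$ and $G$ has independent standard Gaussian entries. The rows of $B$ and $G$ are $b_i$ and $g_i$. The law $\mu$ is fixed before $G$ is drawn.
3. **Diffuse source.** We have $\mathbb E|s|^2\le D^K$ and $\mathbb E|s-s'|^{-2-1/K}\le D^K$.
4. **Core.** There is a Borel set $E\subseteq\{1/K\le|s|\le1\}$ with three properties.
   - (a) *Spanning:* $\int_E(\langle\xi,s\rangle+c)^2d\mu\ge D^{-K}(|\xi|^2+c^2)$ for all $\xi,c$.
   - (b) *Near orthogonality:* $\mathbb P(s,s'\in E,\ |\langle s,s'\rangle|>D^{-1/3})\le D^{-p}$.
   - (c) *No gaps:* let $I_i$ be the smallest closed interval containing $\langle b_i,E\rangle$. Then $\mu\{s\in E:|\langle b_i,s\rangle-t|\le1\}\ge D^{-K}$ for all $i$ and all $t\in I_i$.

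The scale and origin of $y$ can be absorbed into $f$. Assumption 2 therefore permits a perturbation of any fixed inverse polynomial relative size. Assumption 3 allows laws whose Hausdorff dimension is only slightly above two, however large $D$ is. For well-conditioned sources the inner product in 4(b) is typically of order $D^{-1/2}$. If $B=0$, then 4(c) follows from 4(a).

Some conditions of this kind are necessary. If $N=D$, the source $A^{-1}h(As)$ explains the same data for every coordinate-wise monotone bijection $h$. If $\mu$ has finite support, an atom can be moved slightly without changing the order of the readings in any channel.

## 3 Ambiguities of Redundant PNL Mixtures

Throughout, $D$ is large, and $o(1)$ is uniform over all models with the given $K$. The *linear relations* among the channels form the space
$$\mathcal N=\Big\{(y\mapsto\lambda_iy+c_i)_{i\le N}:\ A^\top\lambda=0,\ \sum_ic_i=0\Big\}.$$
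Almost surely $\dim\mathcal N=2N-D-1$. For a constant $\gamma$, put
$$M=\sqrt{\gamma\log D},\qquad J_i=I_i+[-M,M],\qquad J_i^+=J_i+[-1,1].$$

**Theorem 1 (Rigidity of additive relations).** *For every $K$ there are constants $p,\gamma,C_1$ such that, under Assumptions 1–4, the following hold with probability $1-o(1)$ over $G$.*

*(i) Each $y_i$ has a density that is at most $D^{C_1}$ on $\mathbb R$ and at least $D^{-C_1}$ on $J_i^+$. Moreover, $\mu\{s\in E:\ y_i\notin J_i\text{ for some }i\}\le D^{-2K}$.*

*(ii) For all intervals $J_i\subseteq J_i'\subseteq J_i^+$ and all $h=(h_i)\in\bigoplus_iL^2(J_i',dy)$,*
$$\operatorname{dist}(h,\mathcal N)^2\le D^{C_1}\,\mathbb E_s\Big[\Big(\sum_ih_i(y_i)\Big)^2\,\mathbf 1\{y_i\in J_i'\text{ for all }i\}\Big].\tag{1}$$

The proof first shows that the terms of an approximate relation are locally close to polynomials. It then lowers their degree in two passes. The constants are chosen in this order: an accuracy exponent $w$, then $\gamma$, then two degrees $L$ and $L'$, then $p$, and finally $C_1$.

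### 3.1 Preparations

An event is *overwhelming* if it fails with probability smaller than every power of $D$. All moments of a Gaussian polynomial $X$ of bounded degree are comparable [17]. Hence, for each $\varepsilon>0$,
$$|X|\le D^\varepsilon\,\mathbb E|X|\quad\text{with overwhelming probability.}\tag{2}$$

**Densities.** Put $\eta=1/(2K)$. The characteristic function $\chi$ of $y_i$ satisfies
$$\mathbb E_G|\chi(\tau)|^2\le\mathbb Ee^{-\tau^2|s-s'|^2/2}.$$
By Assumption 3, the integral of the right side against $(1+|\tau|)^{1+\eta}$ is $O(D^K)$. Markov's inequality, Cauchy–Schwarz and Fourier inversion show that, with probability $1-o(1)$, every $y_i$ has a density bounded by $D^{K+2}$.

**Conditioning.** For each $i$, fix a $D\times D$ submatrix of $A$ that omits row $i$. The distance of one of its rows from the span of the others is the modulus of a Gaussian variable of unit variance. With probability $1-o(1)$ all these distances exceed $D^{-5/2}$, so the submatrices have least singular value at least $D^{-3}$. Also $\|G\|=O(\sqrt D)$ with probability $1-o(1)$. Consequently,
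$$\begin{gathered}|A^\top\lambda|\ge D^{-3}\operatorname{dist}(\lambda,\ker A^\top)\quad\text{for all }\lambda,\\ \text{for each $i$, some }\lambda\in\ker A^\top\text{ has }\lambda_i=1\text{ and }|\lambda|\le D^{K+4}.\end{gathered}\tag{3}$$

**Cells.** Choose a grid $\mathcal T_i\subseteq I_i$ that contains the endpoints, has gaps at most 1, and has $O(D^K)$ points. For $t\in\mathcal T_i$, divide the set in 4(c) according to the values of $\langle b_i,s\rangle$ and $|s|$, at resolution $D^{-w}$. Some piece has measure at least $D^{-K-2w-1}$. Let $\nu=\nu_{i,t}$ be the conditional law on that piece, and call it a *cell*. On it,
$$\langle b_i,s\rangle=t'+O(D^{-w}),\qquad |s|=r+O(D^{-w}),$$
for some $t',r$ with $|t'-t|\le1$ and $1/K\le r\le1$. Cells do not depend on $G$.

Write $\phi$ for the density of $N(t',r^2)$, and put $V_t=[t-M,t+M]$ and $V_t^+=V_t+[-1,1]$. On $V_t^+$ we have $\phi\ge D^{-K^2\gamma}$.

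Call a pair $(s,s')$ *exceptional* if $|\langle s,s'\rangle|>D^{-1/3}$. Hölder's inequality and Assumptions 3 and 4(b) give
$$\iint_{\text{exceptional}}|s-s'|^{-2-\eta}\,d\nu\,d\nu\le D^{3K+4w+2-p\eta/(2+2\eta)}.\tag{4}$$
By the choice of $p$ this is below any prescribed power of $D$. Since $|s-s'|\le2$, so is the $\nu\otimes\nu$ measure of the exceptional pairs.

Finally, let $E_0=\{s\in E:|\langle g_j,s\rangle|\le M-1\text{ for all }j\}$. A fixed $s\in E$ lies outside $E_0$ with probability at most $2Ne^{-(M-1)^2/2}$. We choose $\gamma$ so large that, with probability $1-o(1)$,
$$\mu(E\setminus E_0)\le D^{-4w},\qquad \nu(E\setminus E_0)\le D^{-4w}\quad\text{for every cell.}\tag{5}$$

### 3.2 Two Lemmas

**Lemma 1 (Projections of a cell).** *Given $w$ and $\gamma$, there is $L$ such that, for large $p$, the following hold with probability $1-o(1)$ for all cells $\nu=\nu_{i,t}$.*

*(a) Under $\nu$, every $y_j$, including $y_i$, has a density bounded by $D$.*

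*(b) Restrict $\nu$ to $\{y_l\in J_l\text{ for all }l\ne i\}$. On $V_t^+$, the density of $y_i$ under this measure is*
$$q(y)=\phi(y)\big(1+\pi(y)+O(D^{1-w})\big),$$
*where $\pi$ is a polynomial of degree less than $L$ with $|\pi|\le D^{-1/10}$ on $V_t^+$.*

*(c) For $j\ne i$, restrict $\nu$ to $\{y_l\in J_l\text{ for all }l\ne i,j\}$. Then $(y_i,y_j)$ has a density, which on $V_t^+\times\mathbb R$ equals*
$$q_j(y,y')=\phi(y)\Big(\sum_{l<L}y^l\,u_{j,l}(y')+e_j(y,y')\Big),$$
*where $u_{j,l}\in L^2(\mathbb R)$ and $\|e_j\|_{L^2(V_t^+\times\mathbb R)}\le D^{1-w}$.*

*Proof.* In each case we project a measure $\sigma\le\nu$ that does not depend on the one or two rows of $G$ being used. Condition on all the other rows.

Let $H_l$ be the orthonormal Hermite polynomials and $\varphi$ the standard Gaussian density. Put $\theta=s/|s|$ and $\psi_{l,\rho}(y)=\rho^{-1}\varphi(y/\rho)H_l(y/\rho)$. Expand the characteristic function of the projection in Hermite polynomials of the rows being used. In the two-dimensional case, the part of total degree less than $L$ is the Fourier transform of
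$$\sum_{l+l'<L}\int\psi_{l,|s|}(y-\langle b_i,s\rangle)\,\psi_{l',|s|}(y'-\langle b_j,s\rangle)\,H_l(\langle g_i,\theta\rangle)H_{l'}(\langle g_j,\theta\rangle)\,d\sigma(s).\tag{6}$$
In the one-dimensional case, omit $l'$ and the factors that involve it.

*The remainder.* Let $\chi_{\ge L}(\tau)$ be the rest of the expansion, where $\tau$ lies in $\mathbb R$ or $\mathbb R^2$. The phases contributed by $B$ have modulus one. Hermite orthogonality therefore gives $\mathbb E|\chi_{\ge L}(\tau)|^2\le\iint|\kappa|\,d\nu\,d\nu$, where
$$\kappa=e^{-|\tau|^2(|s|^2+|s'|^2)/2}\sum_{l\ge L}\frac{(|\tau|^2\langle s,s'\rangle)^l}{l!}.$$
For a nonexceptional pair,
$$|\kappa|\le D^{-L/3}|\tau|^{2L}e^{-|\tau|^2/(2K^2)}.$$
For every pair, subtracting the first $L$ terms from the full exponential series gives
$$|\kappa|\le e^{-|\tau|^2|s-s'|^2/2}+O\big(e^{-|\tau|^2/(2K^2)}\big).$$

Integrate against $(1+|\tau|)^{1+\eta}d\tau$ in dimension one, and against $d\tau$ in dimension two. The first bound contributes $O(D^{-L/3})$. The second contributes $O(|s-s'|^{-2-\eta})$, and we use it on the exceptional pairs together with (4). For large $L$ and $p$, the total is below any prescribed power of $D$.

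There are only $O(D^{K+2})$ projections, so Markov's inequality applies to all of them at once. Use Cauchy–Schwarz and Fourier inversion in dimension one, and Plancherel's theorem in dimension two. The densities exist and differ from (6) by at most $D^{-K^2\gamma-w}$, in the supremum norm and the $L^2$ norm respectively.

*The main part.* By (2), we may assume that all the integrals $\int H_l(\langle g_j,\theta\rangle)^2d\nu$ with $l<L$ are at most $D^{1/4}$. This proves (a).

For $y\in V_t^+$ and $s$ in the cell,
$$\psi_{l,|s|}(y-\langle b_i,s\rangle)=\phi(y)\Big(H_l\big((y-t')/r\big)+O(D^{1/4-w})\Big).$$
The functions $\psi_{l',|s|}$ have bounded $L^2$ norms. Substitution in (6) proves (c).

The same substitution gives the form in (b), with
$$1+\pi(y)=\sum_{l<L}c_lH_l\big((y-t')/r\big),\qquad c_l=\int H_l(\langle g_i,\theta\rangle)\,d\sigma .$$
By (5), $c_0=1+O(D^{-4w})$. For $l\ge1$ we have $\mathbb Ec_l^2=\iint\langle\theta,\theta'\rangle^ld\sigma\,d\sigma=O(D^{-1/3})$, so $|c_l|\le D^{-1/8}$ by (2). The Hermite factors are polylogarithmic on $V_t^+$. This proves the bound on $\pi$. ∎

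**Lemma 2 (High powers escape a given subspace).** *Fix $2\le k\le L'$ and a cell $\nu=\nu_{i,t}$. Let $W\subseteq L^2(\nu)$ be a subspace that does not depend on $g_i$, with $\dim W\le D^{2k/3-1/4}$. For large $p$, with overwhelming probability, every polynomial $P(y)=\sum_{l\le L'}\alpha_l(y-t)^l$ with all $|\alpha_l|\le D$ satisfies*
$$\max_{l\ge k}|\alpha_l|\le D\operatorname{dist}\big(P(y_i),W\big)+D^{-w}.$$

*Proof.* Norms are those of $L^2(\nu)$.

*Products of independent forms.* Let $k\le m\le L'$, and put $X(s)=\prod_{l\le m}\langle z_l,s\rangle$ with independent standard Gaussian vectors $z_l$. Then $\mathbb E\|X\|^2\ge K^{-2m}$, and
$$\operatorname{Var}\|X\|^2=\iint\Big[(|s|^2|s'|^2+2\langle s,s'\rangle^2)^m-|s|^{2m}|s'|^{2m}\Big]d\nu\,d\nu=O(D^{-2/3}).$$
The orthogonal projection $\Pi$ onto $W$ has a kernel of $L^2(\nu\otimes\nu)$ norm $\sqrt{\dim W}$. Hence
$$\mathbb E\|\Pi X\|^2=\iint\Pi(s,s')\langle s,s'\rangle^m\,d\nu\,d\nu\le\big(2D^{-2k/3}\dim W\big)^{1/2}=O(D^{-1/8}).$$
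By (2), $\operatorname{dist}(X,W)\ge K^{-m}/2$ with overwhelming probability.

*One polynomial of degree $m$.* Fix $P$ of degree exactly $m$. Let $\varrho$ be the probability that $\operatorname{dist}(P(y_i),W)\le c|\alpha_m|$, where $c$ is a small constant.

Take $2m$ independent standard Gaussian vectors $z_l^0,z_l^1$. For $e\in\{0,1\}^m$, substitute $m^{-1/2}\sum_lz_l^{e_l}$ for $g_i$. By $m$ applications of Cauchy–Schwarz, the event holds for all $2^m$ substitutions with probability at least $\varrho^{2^m}$. The alternating sum of the resulting functions is
$$m!\,m^{-m/2}\alpha_m\prod_l\langle z_l^1-z_l^0,s\rangle .$$
On that joint event, this sum is within $2^mc|\alpha_m|$ of $W$. For small $c$, the previous paragraph shows that $\varrho^{2^m}$, and hence $\varrho$, is smaller than every power of $D$.

*All polynomials.* By (2), we may assume $\|(y_i-t)^l\|\le D^{1/(4L')}$ for all $l\le L'$. For a fixed $P$, choose $m\ge k$ to maximize $|\alpha_m|D^{m/(2L')}$. The terms of degree above $m$ then have total norm $o(|\alpha_m|)$. Applying the previous step to the remaining terms gives, with overwhelming probability,
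$$\operatorname{dist}(P(y_i),W)\ge\tfrac c2|\alpha_m|\ge\tfrac c2D^{-1/2}\max_{l\ge k}|\alpha_l|.$$
A net of mesh $D^{-w-2}$ in the cube of coefficients has polynomial size. A union bound over it, followed by approximation, finishes the proof. ∎

### 3.3 Proof of Theorem 1

The intervals $V_t^+$ cover $J_i^+$. By Lemma 1(b), the density of $y_i$ is therefore bounded below on $J_i^+$ by a fixed power of $1/D$. This remains true after restricting $\mu$ to $\{y_j\in J_j\text{ for all }j\ne i\}$. Together with Section 3.1, this proves (i).

For (ii), first let $J_i'=J_i$. Adding an element of $\mathcal N$ to $h$ changes neither side of (1). Suppose then, for a contradiction, that $h\perp\mathcal N$, that $\|h\|=1$, and that the expectation in (1) is at most $D^{-C}$. Here $C$ is as large as we please.

Call a quantity *negligible* if it is at most $D^{c-w}$ for large $D$, where **$c$ depends only on $K$**. Constants and powers of $\log D$ may depend on $w$, since they are absorbed by one factor of $D$. We take $w$ larger than each of the finitely many values of $c$ that occur.

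*Step 1: each $h_i$ is locally close to a polynomial.* Fix a cell $\nu_{i,t}$. Restrict the signed measure $(\sum_jh_j(y_j))\,\nu$ to the event that all $y_j\in J_j$, and project it by $y_i$. On $J_i$ its density is
$$F(y)=q(y)h_i(y)+\sum_{j\ne i}\int_{J_j}q_j(y,y')h_j(y')\,dy'.$$
Conditional expectation is an $L^2$ contraction, so $\int F^2/q\le D^{K+2w+1-C}$. For large $C$, the function $F/\phi$ is thus negligible in $L^2(V_t)$.

By Lemma 1, $(1+\pi)h_i$ differs negligibly in $L^2(V_t)$ from a polynomial of degree less than $L$. Multiply by $\sum_{l<10w}(-\pi)^l$. This factor is bounded by 2, and its product with $1+\pi$ is $1+O(D^{-w})$.

It follows that $h_i$ differs negligibly in $L^2(V_t)$ from a polynomial $P_{i,t}$ of degree at most $L'=10wL$. Since $\|P_{i,t}\|_{L^2(V_t)}\le2$, its coefficients in powers of $y-t$ and its supremum on $V_t$ are $O(1)$.

*Step 2: comparing one channel with the others.* Suppose that each $h_j$ differs negligibly in $L^2(J_j)$ from some $\tilde h_j\in\mathcal P_j$ with $\sup|\tilde h_j|=O(1)$. Here $\mathcal P_j$ is a deterministic space of functions vanishing outside $J_j$. Put
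$$W=\operatorname{span}\{u(y_j):u\in\mathcal P_j,\ j\ne i\}\subseteq L^2(\nu_{i,t}).$$
We claim that $\operatorname{dist}(P_{i,t}(y_i),W)$ is negligible.

Consider $P_{i,t}(y_i)+\sum_{j\ne i}\tilde h_j(y_j)$. For points of the cell in $E_0$, we have $y_i\in V_t$ and all $y_j\in J_j$. There, by Lemma 1(a), this function differs negligibly in $L^2(\nu)$ from $\sum_jh_j(y_j)$, which is itself negligible. Its $L^4(\nu)$ norm is at most $D^2$, by (2) applied to the moments of $y_i-t$. Hölder's inequality and (5) make the contribution outside $E_0$ negligible too. This proves the claim.

*Step 3: lowering the degree twice.* First let $\mathcal P_j$ be the piecewise polynomials of degree at most $L'$, for the partition of $J_j$ by nearest grid point. Step 1 supplies the functions $\tilde h_j$, and $\dim W\le D^{K+2}$. Apply Lemma 2 with $k=2K+4$. On every $V_t$, the function $h_i$ then differs negligibly from a polynomial of degree less than $2K+4$.

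This degree does not depend on $w$, which allows the local polynomials to be joined. Two neighboring ones differ negligibly in $L^2$ on a common unit interval. Their difference on all of $J_i$ is larger by a factor of at most $O(|J_i|^{2K+4})$, and there are $O(D^K)$ neighboring pairs. So $h_i$ differs negligibly in $L^2(J_i)$ from a single polynomial of degree less than $2K+4$.

Now let $\mathcal P_j$ be the polynomials of degree less than $2K+4$ on $J_j$. This time $\dim W=O(D)\le D^{13/12}$, and Lemma 2 applies with $k=2$. Joining the local approximations again, we find that each $h_i$ differs negligibly in $L^2(J_i)$ from an affine function $\lambda_iy+c_i$.

*Step 4: the affine functions nearly form a linear relation.* The densities of the $y_i$ are at most $D^{K+2}$. Hence
$$\sum_i(\lambda_iy_i+c_i)=\langle A^\top\lambda,s\rangle+\sum_ic_i$$
is negligible in $L^2(\mu|_{E_0})$. By (5), Assumption 4(a) holds on $E_0$ with half the constant. Thus $A^\top\lambda$ and $\sum_ic_i$ are negligible. By (3), $\operatorname{dist}(h,\mathcal N)$ is negligible, although it equals 1. This contradiction proves (1) for $J_i'=J_i$.

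*Step 5: larger intervals.* Let $R^2$ be the expectation in (1) for general $J_i'$. After subtracting an element of $\mathcal N$, the case just proved bounds every $\|h_j\|_{L^2(J_j)}$ by $D^{O(1)}R$.

On the event that $y_i\in J_i'$ and $y_j\in J_j$ for all $j\ne i$, write $h_i(y_i)$ as the full sum minus the other terms. The upper density bounds and the restricted lower bound from the first paragraph give $\|h_i\|_{L^2(J_i')}\le D^{O(1)}R$. Enlarging $C_1$ completes the proof. ∎

### 3.4 Separability

If $x=\tilde f(\tilde A\tilde s)$ is a second explanation of the data, then $h=\tilde f^{-1}\circ f$ maps $y$ into the range of $\tilde A$. The next theorem describes such maps without any smoothness assumption.

**Theorem 2 (Ambiguities).** *Under Assumptions 1–4, the following holds with probability $1-o(1)$. Let $h_1,\dots,h_N$ be any Borel functions such that $h_i$ is bounded and not almost everywhere constant on $J_i$. Suppose that $h(y)$ lies almost surely in an affine subspace of dimension $D'$.*

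*(i) Then $D'\ge D$.*

*(ii) If $D'=D$, each $h_i$ agrees almost everywhere on $J_i$ with a nonconstant affine function $\ell_i$. Moreover, $h(y)=\ell(y)$ for almost every $s$ at which at least $D$ channels satisfy $y_i\in J_i$.*

*(iii) If in addition $B=0$, $|s|\le1$ almost surely, and $N\ge(1+1/K)D$, then $h(y)=\ell(y)$ almost surely.*

*Proof.* Each normal vector $u$ of the subspace gives a relation $\sum_iu_ih_i(y_i)=\text{const}$. By (1), $u_ih_i$ is affine almost everywhere on $J_i$, and the vector of slopes $\lambda(u)$ lies in $\ker A^\top$. No $h_i$ is constant, so the linear map $u\mapsto\lambda(u)$ is injective. Hence $N-D'\le N-D$.

If $D'=D$, this map is onto. By (3), for each $i$ some $\lambda_i(u)$ is nonzero. So $h_i$ is affine on $J_i$, with a slope $\alpha_i\ne0$.

The vector $\big((h_i(y_i)-\ell_i(y_i))/\alpha_i\big)_i$ is almost surely orthogonal to $\ker A^\top$, so it lies in the range of $A$. Any $D$ rows of $A$ are independent almost surely. The vector therefore vanishes once $D$ of its entries do, which proves (ii).

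In case (iii), at most $\|G\|^2/M^2=O(D/\log D)$ channels lie outside their intervals. ∎

In case (iii), every explanation of minimal dimension is an affine image of $s$. For independent groups of sources, the ambiguities that remain are those of linear ISA and a translation.

The theorem also applies to gaussianization. The population covariance of the gaussianized data can have rank exactly $D$ only if every $y_i$ has a Gaussian distribution function on $J_i$.

## 4 Algorithm

The inputs are $T=2n$ observations, the constant $K$, and a tail level $\delta\in[N^{-K},1/10]$. The constants $C_2,C_3,C_4$ depend only on $K$.

1. **Bin by rank.** Put $\delta'=N^{-C_2}$ and $m=\lceil N^{C_3}\log T\rceil$. In each channel, sort the first $n$ readings. Place a cut at every $m$-th reading between ranks $\delta'n$ and $(1-\delta')n$. Consecutive cuts delimit the *bins*. A bin is *central* if it lies between ranks $\delta n$ and $(1-\delta)n$.

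2. **Form a quadratic.** For functions $h_i$ that are constant on bins, let
$$Q(h)=\frac1n\sum_t\Big(\sum_ih_i(x_i(t))\Big)^2 .$$
The sum runs over those $t>n$ whose readings all fall in bins. Minimizing over the values on noncentral bins gives a quadratic form $\tilde Q$ in the central values. Let $\|h\|_*^2$ be the sum over $i$ of the average of $h_i^2$ over the central bins.

3. **Estimate the dimension.** Let $\hat{\mathcal N}$ be the span of the eigenvectors of $\tilde Q$, relative to $\|\cdot\|_*$, with eigenvalue at most $N^{-C_4}$. Output $\hat D=2N-1-\dim\hat{\mathcal N}$.

4. **Estimate the inverse distortions.** For each $i$, choose a unit vector $h\in\hat{\mathcal N}$ that maximizes the variance of $h_i$ over the central bins. Let $\hat h_i$ be this $h_i$, normalized to mean zero and variance one over those bins.

The procedure uses only sorting and linear algebra, and takes time polynomial in $N$ and $T$.

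**Theorem 3 (Recovery).** *Suppose that Assumptions 1–4 hold with $\mu(E)\ge1-\delta/4$, and that the samples are i.i.d. There is $C=C(K)$ such that, for $T\ge N^C$, the following hold with probability $1-o(1)$.*

*The estimate $\hat D$ equals $D$. For each $i$ there are $\alpha_i\ne0$ and $\beta_i$ such that a new sample satisfies*
$$\mathbb E\Big[\big(\hat h_i(x_i)-\alpha_iy_i-\beta_i\big)^2\,\mathbf 1\{x_i\text{ central}\}\Big]^{1/2}\le N^C\sqrt{\frac{\log T}{T}},$$
*and $\mathbb P(x_i\text{ central})\ge1-4\delta$. If $\mu$ is also log-concave, the bound improves to $N^C\log T/T$.*

*Proof.* By monotonicity, we may regard the bins as intervals for $y_i$. Below, $c$ denotes exponents that depend only on $K$ and may change from line to line.

*The bins.* The channels have continuous laws. Binomial tail bounds for order statistics show that, with probability $1-o(1)$:

- every bin has probability between $m/2n$ and $2m/n$;
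- each tail beyond all bins has probability between $\delta'/2$ and $2\delta'$;
- each tail beyond the central bins has probability between $3\delta/4$ and $2\delta$.

Condition on these bins. Take $C_2>\max(C_1,K)$ and use Theorem 1(i). The central bins lie in $J_i$, because $\mathbb P(y_i\notin J_i)\le\delta/2$. The bins that meet $J_i$ cover it, and their union $J_i'$ lies in $J_i^+$.

Define
$$\Delta^2=\max_i\sum_{\text{bins of channel }i}(\text{probability})\times(\text{width})^2 .$$
By Chebyshev's inequality, the bins of a channel have total width at most $N^c$. Thus $\Delta\le N^c\sqrt{m/n}$.

A one-dimensional log-concave density is at least a constant multiple of the smaller tail probability divided by the standard deviation. In the log-concave case every bin therefore has width at most $N^cm/n$, and $\Delta\le N^cm/n$.

*Small eigenvalues.* Let $\|\cdot\|$ be the norm of $\bigoplus_iL^2(J_i')$. For $v\in\mathcal N$ with slopes $\lambda$, let $\bar v$ take the value of $v$ at the midpoint of each bin. Denote the resulting space by $\bar{\mathcal N}$. Every bin has width at least $D^{-C_1}m/2n$, and the intervals $J_i'$ lie in $[-N^c,N^c]$. It follows that
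$$|\lambda|+\|\bar v\|\le N^c\|\bar v\|_*,\qquad \|h\|_*\le N^c\|h\|\quad\text{for every step function }h.\tag{7}$$
In particular, the restriction of $\bar{\mathcal N}$ to the central bins has dimension $2N-D-1$.

Since $\sum_iv_i(y_i)=0$, only rounding errors contribute to $Q(\bar v)$. Cauchy–Schwarz and Markov's inequality give, with probability $1-o(1)$,
$$\tilde Q(\bar v)\le Q(\bar v)\le N^2|\lambda|^2\Delta^2\le N^c\Delta^2\|\bar v\|_*^2\quad\text{for all }v\in\mathcal N.\tag{8}$$

*The gap.* Let $Q'\le Q$ count only the samples with $y_i\in J_i'$ for all $i$. In an orthonormal basis of step functions for $\|\cdot\|$, it is an average of $n$ independent matrices $zz^\top$ with
$$|z|^2\le\beta:=2ND^{C_1}n/m,\qquad\|\mathbb Ezz^\top\|\le\Lambda:=ND^{C_1}.$$
In dimension $n'$, the matrix Bernstein inequality [18] bounds the expected operator-norm deviation of such an average by
$$O\Big(\sqrt{\beta\Lambda\log n'/n}+\beta\log n'/n\Big).$$
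Here $n'\le Nn$. For large $C_3$, the deviation is at most $D^{-C_1}/2$ with probability $1-o(1)$. By (1),
$$Q'(h^\circ)\ge\tfrac12D^{-C_1}\|h^\circ\|^2\quad\text{for all step functions }h^\circ\perp\mathcal N.\tag{9}$$

Take central values that are $*$-orthogonal to $\bar{\mathcal N}$, and extend them arbitrarily to a step function $h$. A step function is orthogonal to $\mathcal N$ in $\bigoplus_iL^2(J_i')$ exactly when it is orthogonal to $\bar{\mathcal N}$. So on the intervals $J_i'$ we may write $h=h^\circ+\bar v$ with $h^\circ\perp\mathcal N$. Then $\|h^\circ\|_*^2=\|h\|_*^2+\|\bar v\|_*^2$. Combining (7)–(9) gives
$$\sqrt{Q(h)}\ge\sqrt{Q'(h^\circ)}-\sqrt{Q'(\bar v)}\ge(N^{-c}-N^c\Delta)\|h^\circ\|_*\ge\tfrac12N^{-c}\|h\|_*$$
for $T\ge N^C$ with $C$ large.

Thus $\tilde Q$ has $2N-D-1$ eigenvalues at most $N^c\Delta^2$, and all the others are at least $N^{-c}$. Choose $C_4$ larger than this last exponent, and then choose $C$. This gives $\hat D=D$.

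*The distortions.* By (8) and the gap, every unit vector of $\bar{\mathcal N}$ is within $N^c\Delta$ of $\hat{\mathcal N}$. The two spaces have equal dimension, so the converse holds too.

By (3) and the lower bound on bin widths, some unit vector of $\bar{\mathcal N}$ has an $i$-th component of variance at least $N^{-c}$. The maximal variance in step 4 is therefore at least $N^{-c}$, and normalization costs only a polynomial factor.

Hence $\hat h_i$ is within $N^c\Delta$, in root mean square over the central bins, of the midpoint values of a nonconstant affine function with slope at most $N^c$ in modulus. The bins have comparable probabilities, and replacing the midpoints by $y_i$ adds at most $N^c\Delta$. The two bounds on $\Delta$ finish the proof. ∎

Outside an event of probability $4N\delta$, the vector $\hat h(x)$ is thus a linear mixture of the sources plus a constant, up to the stated error. It can be passed to a linear separation method.

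For fixed $D$, the log-concave rate is optimal among comparison-based rules, up to the logarithm. Such a rule assigns at most $T+1$ values to a new reading. Its root mean square error in approximating a variable of bounded density is therefore at least of order $1/T$.

## 5 Illustrations

We check the assumptions for three classes. In each, $K_0$ is a fixed integer, $\delta\in[N^{-K_0},1/10]$, $D<N\le K_0D$, and $K$ is chosen large in terms of $K_0$.

### 5.1 Independent Singular Components

Let $X\in\mathbb R^D$ consist of independent centered blocks $X_j$. Suppose that each block has dimension and norm at most $K_0$, covariance at least $I/K_0$, and satisfies
$$\mathbb P(|X_j-X_j'|\le\varepsilon)\le K_0\varepsilon^{1/K_0}\quad\text{for all }\varepsilon>0.$$
For suitable $K_0$, the last condition holds for uniform laws on smooth curves and on planar shapes. It also holds for every self-similar measure that is not a point mass [19]. These are the kinds of sources tested in [1].

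Take $s=X/(K_0\sqrt D)$, $B=0$ and $E=\{1/K\le|s|\le1\}$. Hoeffding's inequality shows that $1-\mu(E)$ is exponentially small, and that the probability in 4(b) is at most $2e^{-D^{1/3}/2}$. The covariance bound gives 4(a), and hence 4(c). The first $3K_0$ blocks give $\mathbb P(|X-X'|\le\varepsilon)=O(\varepsilon^3)$, which yields Assumption 3.

Theorems 1–3 therefore apply. With $N=2D$, the ratio used in [1], Theorem 2(iii) gives exact separability.

### 5.2 Iterated Function Systems

In [1], fractal sources are generated by applying randomly chosen maps in succession, so the samples are not independent. Suppose that the stationary laws are as in Section 5.1, that all maps contract by a factor at most $1-1/K_0$, and that the initial blocks are bounded.

Keep one sample out of every $\lceil C\log T\rceil$, and let $T$ count the retained samples. Restarting each intervening stretch from an independent stationary point produces an i.i.d. sequence. For large $C$, it is within $T^{-3}D^{-C_1-3}$ of the retained sequence.

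By the density bound, with probability $1-o(1)$ no two of its readings in any channel are within $T^{-2}D^{-C_1-2}$ of each other. The two records then have identical ranks. The algorithm returns the same dimension and the same bin scores for both.

### 5.3 Dependent Sources and an Arbitrary Matrix

Let $X$ have any isotropic log-concave law, and let $B$ be any matrix with $\|B\|\le D^{K_0}$. There are absolute constants $c,C$ such that $c\sqrt D\le|X|\le C\sqrt D$ except with probability $e^{-c\sqrt D}$ [20, 21]. Put $s=X/(C\sqrt D)$.

To construct $E$, let $u_i$ be the standardized version of $\langle b_i,s\rangle$, omitting zero rows. Put $\varepsilon=\delta/N^2$, and choose $t_i^\pm\ge0$ to maximize
$$\mathbb P\big(-t_i^-\le u_i\le t_i^+\text{ for all }i\big)-\varepsilon\sum_i(t_i^-+t_i^+).$$
Log-concave marginals have exponential tails. Comparison with $t_i^\pm=O(\log N)$ shows that the optimal box has probability at least $1-\delta/8$.

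By optimality, moving any face inward by a small amount $\tau$ loses probability at least $\varepsilon\tau$. The density of $u_i$ under $\mu$ restricted to the box is log-concave. It is therefore at least $\varepsilon$ throughout $(-t_i^-,t_i^+)$.

Let $E$ be the intersection of this box with $\{1/K\le|s|\le1\}$. The density bound gives 4(c), and exponential tails give 4(b). Isotropic log-concave laws in dimensions one and three have uniformly bounded densities, which gives 4(a) and Assumption 3 respectively.

So the faster rate of Theorem 3 holds for every isotropic log-concave source and every smoothed mixing matrix.

## 6 Conclusions

Under Assumptions 1–4, one redundant sensor makes a high-dimensional PNL mixture rigid, with a polynomial condition number. The hidden dimension can be computed exactly, and the distortions can be removed outside small tails at a power-law rate. This needs no independence, no source density, no smoothness of the distortions and no approximate Gaussianity of the mixtures.

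The results concern noiseless observations and large $D$. The polynomial exponents are large and have not been optimized, and no simulations were carried out. We do not know whether the dimension threshold two can be lowered, or whether near orthogonality can be dropped.

## References

1. Szabó, Z., Póczos, B., Szirtes, G., Lőrincz, A.: Post nonlinear independent subspace analysis. In: Proc. of ICANN, LNCS 4668 (2007) 677–686
2. Taleb, A., Jutten, C.: Source separation in post-nonlinear mixtures. IEEE Trans. Signal Processing **47** (1999) 2807–2820
3. Achard, S., Jutten, C.: Identifiability of post nonlinear mixtures. IEEE Signal Processing Letters **12** (2005) 423–426
4. Kruskal, J.B., Shepard, R.N.: A nonmetric variety of linear factor analysis. Psychometrika **39** (1974) 123–157
5. Lyu, Q., Fu, X.: Provable subspace identification under post-nonlinear mixtures. In: Proc. of NeurIPS (2022). arXiv:2210.07532
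6. Yang, B., Fu, X., Sidiropoulos, N.D., Huang, K.: Learning nonlinear mixtures: identifiability and algorithm. arXiv:1901.01568
7. Isomura, T., Toyoizumi, T.: On the achievability of blind source separation for high-dimensional nonlinear source mixtures. arXiv:1808.00668
8. Wu, M.-C., Itskov, V.: A topological approach to inferring the intrinsic dimension of convex sensing data. J. Appl. Comput. Topology **6** (2022)
9. Lienkaemper, C.: Combinatorial geometry of neural codes, neural data analysis, and neural networks. arXiv:2209.07583
10. Karamikabir, H., Arashi, M.: Marginal-free nonlinear shrinkage of normal-scores correlation matrices in high-dimensional nonparanormal models. arXiv:2607.19825
11. Donnell, D.J., Buja, A., Stuetzle, W.: Analysis of additive dependencies and concurvities using smallest additive principal components. Ann. Statist. **22** (1994)
12. Kaufman, R.: On Hausdorff dimension of projections. Mathematika **15** (1968) 153–155
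13. Peres, Y., Schlag, W.: Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. Duke Math. J. **102** (2000) 193–251
14. Diaconis, P., Freedman, D.: Asymptotics of graphical projection pursuit. Ann. Statist. **12** (1984) 793–815
15. Costello, K., Tao, T., Vu, V.: Random symmetric matrices are almost surely nonsingular. Duke Math. J. **135** (2006) 395–413
16. Bhaskara, A., Chen, A., Perreault, A., Vijayaraghavan, A.: Smoothed analysis in unsupervised learning via decoupling. In: Proc. of FOCS (2019)
17. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997), Chapter 5
18. Tropp, J.A.: An introduction to matrix concentration inequalities. Found. Trends Machine Learning **8** (2015), Chapter 6
19. Feng, D.-J., Lau, K.-S.: Multifractal formalism for self-similar measures with weak separation condition. J. Math. Pures Appl. **92** (2009) 407–428
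20. Paouris, G.: Concentration of mass on convex bodies. Geom. Funct. Anal. **16** (2006) 1021–1049
21. Paouris, G.: Small ball probability estimates for log-concave measures. Trans. Amer. Math. Soc. **364** (2012) 287–308
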